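\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\ten}{\mathsf{T}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\xm}{x_{\min}}
\newcommand{\aopt}{\alpha_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Limits of sensing matrix design for Lasso\\ under ultra-sparse conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the choice of sensing matrix can reduce the number of observations
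$M\sim\alpha\log N$ that Lasso needs to identify, with probability tending to one, a random
support of fixed size $d$ among $N$ regressors. For Gaussian matrices, the replica analysis of
Okajima, Meng, Takahashi and Kabashima gives $\alpha\ge 2(d+\gamma)$, where $\gamma$ is the noise
variance divided by the smallest squared amplitude. We prove a lower bound for every matrix of at
most the same energy and every data-driven regularization parameter. For $d\ge2$ positive
amplitudes and i.i.d.\ noise with a symmetric bounded density and finite variance, it reads
$\alpha\ge 1/\log\frac{d}{d-1}$, however weak the noise is. For Gaussian noise we obtain a stronger
bound, which exceeds $d-1+2\gamma$ and is within a factor of two of the optimum at every noise
level. For $d=2$, matrices built from acute point sets attain the bound as $\gamma\to0$. The optimal
sample complexity in this limit is therefore $\log_2N$, half of what columns drawn uniformly from a
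sphere are known to achieve. For $d\ge3$ the exact constant remains open. The proofs do not use the
replica method.
\end{abstract}

\section{Introduction}

In many applications of sparse estimation the experimenter decides how the signal is measured.
Sharp performance results, however, mostly concern matrices with independent Gaussian entries.
Such results leave open whether a threshold comes from the estimator or from the ensemble.

Consider the linear model
\begin{equation}
  \bm y=\A\bm x^0+\bm\xi ,
\end{equation}
with sensing matrix $\A\in\R^{M\times N}$, a signal $\bm x^0$ with $d$ nonzero entries, and noise
$\bm\xi$ of variance $\Gamma$ per entry. Lasso \citep{Tib96} estimates the signal by
\begin{equation}\label{eq:lasso}
  \hat{\bm x}\in\operatorname*{arg\,min}_{\bm x}
  \Big(\tfrac12\norm{\A\bm x-\bm y}^2+M\lambda\norm{\bm x}_1\Big).
\end{equation}
\citet{OMTK23} analyzed \eqref{eq:lasso} for standard Gaussian $\A$ in the \emph{ultra-sparse} case,
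where $d$ is fixed and $M=\alpha\log N$. Their Claim~5, which rests on the replica method, states
that perfect support recovery with polynomially small failure probability requires
$\alpha\ge2(d+\Gamma/\lambda^2)$. Lasso shrinks each active coefficient by about $\lambda$, so
$\lambda$ cannot exceed the smallest amplitude $\xm$. The most favorable form of their condition is
thus
\begin{equation}\label{eq:gauss}
  \alpha\ge 2d+2\gamma,\qquad \gamma:=\Gamma/\xm^2 .
\end{equation}

The term $2d$ survives as the noise vanishes. It has no information-theoretic explanation, because
the optimal decoder works with $\alpha\to0$ as $\gamma\to0$ \citep{JKR11}. One may therefore hope to
remove it by a better matrix. We show that no matrix removes much more than half of it, and we
determine exactly how much can be removed when $d=2$.

\subsection{Contributions}

The results concern a fixed number of fixed positive amplitudes on a uniformly random support, and
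recovery with probability tending to one. The noise is i.i.d.\ with a symmetric bounded density and
finite variance. The only restriction on the matrix is $\E\norm{\A}_F^2\le MN$
(Assumption~\ref{ass}).

\begin{itemize}
\item For $d\ge2$ we prove that $\alpha\ge1/\log\frac d{d-1}$ is necessary for every matrix and every
data-driven choice of $\lambda$. This bound does not depend on the noise level
(Section~\ref{sec:nec}, Theorem~\ref{thm:lower}).

\item For Gaussian noise we prove a stronger bound, which is exact for $d=1$ and within a factor of
two for all $d$ and $\gamma$. It shows that the best matrix has its threshold between $d-1+2\gamma$
and $2d-1+2\gamma$. In particular the coefficient of $\gamma$ in \eqref{eq:gauss} cannot be improved
(Section~\ref{sec:opt}, Corollary~\ref{cor}).

\item For $d=2$ we construct matrices that attain the lower bound as $\gamma\to0$. The constant $4$
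in \eqref{eq:gauss} can be lowered to $1/\log2\approx1.44$ and no further. Columns drawn uniformly
from a sphere give $2/\log2$ (Section~\ref{sec:suf}, Theorem~\ref{thm:acute}).
\end{itemize}

We do not determine the optimal constant for $d\ge3$, or for $d=2$ at a fixed noise level.

\subsection{Related Work}

\paragraph{Lasso with a prescribed matrix.}
Thresholds of the form $2d\log N$ were proved for Gaussian matrices by \citet{Wai09} and
\citet{DCPF12}, and for sparsified Gaussian matrices by \citet{OW08}. \citet{CP09} gave sufficient
conditions for incoherent matrices and random supports. These results do not say what the best
matrix can achieve.

\paragraph{Information-theoretic limits.}
Our signal model and energy constraint are those of \citet{JKR11}, who found the threshold of the
optimal decoder over all matrices for fixed $d$ and Gaussian noise; see also \citet{WWR10}. For
equal amplitudes it is $2d/\log(1+d/\gamma)$. To our knowledge, their threshold was also the best
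lower bound for Lasso valid for all matrices in this setting. It can be slightly stronger than ours
when the noise is large, but it tends to zero with the noise. The rate that we use for spherical
columns is the classical one for nearest neighbor decoding \citep{Lap96}.

\paragraph{Worst-case bounds and acute sets.}
If \emph{every} sparse signal must be recovered, lower bounds proportional to $\log N$ are known for
$\ell_1$ minimization \citep{LN06} and for linear decoders \citep{GKP26}. Such bounds do not carry
over to random supports. For instance, noiseless $\ell_1$ minimization can recover all but an
$e^{-\Omega(M)}$ fraction of the signed supports of size two, for arbitrarily large $N$
\citep{BLN13}.

Our lower bound is an entropic, average-case version of the packing argument by which \citet{DG62}
showed that a set in $\R^M$ without obtuse angles has at most $2^M$ points. A version of that
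argument with ratio $(d-1)/d$ appears in \citet{NSW23}. The use of the entropy of a self-similar sum
goes back to work on Bernoulli convolutions \citep{Gar63}. Our construction starts from the acute
sets of \citet{GH19}. \citet{Nov18} adapted them to obtain centrally symmetric $2$-neighborly
polytopes with $2^{M-1}+2$ vertices, which gives noiseless $\ell_1$ recovery for $d=2$ from about
$\log_2N$ observations. The margins in these constructions vanish as $M$ grows, so they give no
guarantee at a fixed noise level. We use an equal-norm variant of Novik's sets, in a fixed
dimension, as the alphabet of a random code.

\subsection{Preliminaries}

Logarithms are natural unless a base is shown, and $\norm\cdot$ is the Euclidean norm. The columns
of $\A$ are $\bm a_1,\dots,\bm a_N$. We write $S=\supp(\bm x^0)$, $\A_S$ for the matrix of active
columns, and $\G=\A_S^\ten\A_S/M$. Entropy, differential entropy and mutual information are $H$, $h$
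and $I$. Limits are taken as $N\to\infty$ with $M/\log N\to\alpha\in(0,\infty)$, and w.p.a.1 means
with probability approaching one. For $x>0$, define
\[
  \ell(x):=\frac{2}{\log(1+1/x)} ,
\]
the reciprocal of the capacity of a Gaussian channel with noise-to-signal ratio $x$.

A \emph{tuning rule} is a measurable map that assigns to $(\A,\bm y)$ a value $\lambda>0$ and a
minimizer $\hat{\bm x}$ in \eqref{eq:lasso}. It may depend on $N$, the amplitudes and the noise law.
Its error probability is $P_e=\Pr[\supp(\hat{\bm x})\ne S]$. By the KKT conditions, $\hat{\bm x}$ is
a minimizer if and only if $\bm r=\bm y-\A\hat{\bm x}$ satisfies
\begin{equation}\label{eq:kkt}
  |\ip{\bm a_j}{\bm r}|\le M\lambda\ \text{ for all }j,\qquad
  \ip{\bm a_j}{\bm r}=M\lambda\,\mathrm{sgn}(\hat x_j)\ \text{ if }\hat x_j\ne0 .
\end{equation}

\section{Analysis for arbitrary sensing matrices}

\subsection{Outline of the argument}

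To see where the constant comes from, ignore the noise and suppose that the residual is a positive
multiple of the sum of the active columns. By \eqref{eq:kkt}, that sum lies in the convex cone
\begin{equation}\label{eq:cone}
  K_j:=\{\bm w:\ \ip{\bm a_i-\bm a_j}{\bm w}\le0\ \text{ for all }i\}
\end{equation}
for each active $j$. Suppose this held for every choice of $d$ columns, repetitions included. Then
$K_j$ would contain $\bm a_j+(d-1)\mathcal P$, where $\mathcal P$ is the convex hull of the columns.
These $N$ translates would not overlap and would all lie in $d\mathcal P$. Comparing volumes would
give $N\le(\frac d{d-1})^M$.

The hypothesis is far stronger than recovery of most supports, which says little about $\mathcal P$.
We therefore replace the body $(d-1)\mathcal P$ by the random vector
\[
  \bm z=\kappa\bm b_2+\kappa^2\bm b_3+\kappa^3\bm b_4+\cdots,\qquad\kappa=\frac{d-1}d,
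\]
where $\bm b_1,\bm b_2,\dots$ are independent random columns. The weights are less than one and sum
to $d-1$, so $\bm z$ is an average of sums of $d-1$ independent columns. By convexity, $\bm b_1$ can
essentially still be identified from $\bm b_1+\bm z$. On the other hand, $\kappa(\bm b_1+\bm z)$ has
the same law as $\bm z$. Adding $\bm b_1$ therefore raises the entropy by only $M\log(1/\kappa)$,
and this bounds $\log N$. Section~\ref{sec:pf1} makes the argument rigorous.

\subsection{Necessary condition for support recovery}\label{sec:nec}

\begin{assumption}\label{ass}
The signal, the noise and the matrix are independent, and satisfy the following.
\begin{enumerate}[label=\textbf{\Alph*:}]
\item (Random support) The integer $d\ge1$ and the amplitudes $x_1,\dots,x_d>0$ are fixed, with
minimum $\xm$. They are placed at distinct positions $J_1,\dots,J_d$ chosen uniformly at random.
\item (Noise) The entries of $\bm\xi$ are i.i.d.\ with a fixed symmetric bounded density and
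variance $\Gamma<\infty$.
\item (Energy) The matrix is deterministic or random, with $\E\norm\A_F^2\le MN$.
\end{enumerate}
\end{assumption}

Condition B covers the Gaussian, uniform and Laplace noise tested by \citet{OMTK23}. The standard
Gaussian matrix meets condition C with equality.

\begin{theorem}[Necessary sample complexity for every matrix]\label{thm:lower}
Under Assumption~\ref{ass}, suppose that $\liminf P_e=0$ for some sequence of tuning rules.
\begin{enumerate}[label=(\roman*)]
\item If $d\ge2$, then
\[
  \alpha\ge\frac1{\log\frac d{d-1}} .
\]
\item If the noise is Gaussian, then for every $d\ge1$,
\[
  \alpha\ge\ell(\beta_d+\gamma),\qquad\text{where }\ \beta_d:=\frac{(d-1)^2}{2d-1}.
\]
\end{enumerate}
\end{theorem}

For $d\ge2$ we have $\ell(\beta_d)=1/\log\frac d{d-1}$, so (ii) reduces to (i) as $\gamma\to0$. The
theorem also holds when the amplitudes carry independent uniform signs, since all signs are then
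positive with probability $2^{-d}$. We make no claim about matrices tailored to one known pattern of
mixed signs.

\subsection{Sufficient conditions for support recovery}\label{sec:suf}

The first condition is a standard random coding bound, included for comparison.

\begin{proposition}[Spherical columns]\label{prop:sphere}
Under Assumption~\ref{ass}, let the columns be independent and uniform on the sphere of radius
$\sqrt M$, and fix $0<\lambda<\xm$. If $\alpha>\ell(d-1+\Gamma/\lambda^2)$, then w.p.a.1 the Lasso
solution is unique and has support $S$.
\end{proposition}

For $d\ge2$ and $\Gamma\to0$ this threshold tends to $2/\log\frac d{d-1}$, exactly twice the lower
bound. One might expect the spherical ensemble to be optimal and the lower bound to be loose. For
$d=2$ the opposite is true.

\begin{theorem}[Matrices attaining the bound for $d=2$]\label{thm:acute}
For an integer $k\ge3$, let $q=2^{k-1}+2$ and
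\[
  R_k:=\frac1k\Big[\frac1q\log q+\Big(1-\frac2q\Big)\log\frac q2\Big].
\]
There is an ensemble with i.i.d.\ columns of norm $\sqrt M$ such that, for each $\alpha>1/R_k$, the
following holds with some $\gamma_0=\gamma_0(k,\alpha)>0$. Under Assumption~\ref{ass} with $d=2$, for
every fixed $0<\lambda<\xm$ with $\Gamma/\lambda^2\le\gamma_0$, w.p.a.1 the Lasso solution is unique
and has support $S$. Moreover, $R_k\to\log2$ as $k\to\infty$.
\end{theorem}

In both ensembles the law of a column is symmetric, so both statements hold for every support and
every sign pattern.

Proposition~\ref{prop:sphere} also shows that Theorem~\ref{thm:lower} cannot be strengthened to say
that $P_e\to1$ below the bound. Take $\A$ block diagonal with $B$ spherical blocks of equal size, up
to rounding. The problem \eqref{eq:lasso} splits into $B$ problems, and we choose $\lambda$ so that
each has parameter $\xm/2$. Two active columns share a block with probability at most $d^2/B+o(1)$.
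A block with one active column succeeds w.p.a.1 if $\alpha/B>\ell(4\gamma)$. A block with none
returns zero w.p.a.1 if $4\gamma<1$, by the Cauchy--Schwarz inequality. Hence
$\limsup P_e\le d^2/B$ for any $\alpha>0$, once $\gamma$ is small enough.

\subsection{Optimal sample complexity}\label{sec:opt}

For given amplitudes and noise law, let $\aopt$ be the infimum of the $\alpha$ for which some
matrices and tuning rules achieve $P_e\to0$ under Assumption~\ref{ass}.

\begin{corollary}\label{cor}
\begin{enumerate}[label=(\roman*)]
\item For Gaussian noise and every $d\ge1$,
\[
  d-1+2\gamma<\ell(\beta_d+\gamma)\le\aopt\le\ell(d-1+\gamma)<2d-1+2\gamma .
\]
The two inner bounds coincide for $d=1$, and their ratio is always at most two.
\item For $d=2$ and noise satisfying Assumption~\ref{ass}.B, $\aopt\to1/\log2$ as $\gamma\to0$.
\end{enumerate}
\end{corollary}

\section{Numerical values}

Table~\ref{tab} evaluates the formulas above; no simulation is involved. Its third row has the signal
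$\bm x^0_S=\bm 1_3$ and the noise variance $0.5$ used by \citet{OMTK23}, with $\lambda$ optimized.

\begin{table}[ht]
\centering
\caption{Bounds on $\alpha$ for equal amplitudes and Gaussian noise.}\label{tab}
\medskip
\begin{tabular}{c|c||c|c|c|c}
$d$&$\gamma$&Optimal decoder&Theorem~\ref{thm:lower}&Achieved by Lasso&Gaussian matrix
\eqref{eq:gauss}\\ \hline
2&$\to0$&0&1.44&1.44&4\\
3&$\to0$&0&2.47&4.93&6\\
3&0.5&3.08&3.51&5.94&7\\
10&$\to0$&0&9.49&18.98&20
\end{tabular}
\end{table}

For $k=4,5,10$ the thresholds $1/R_k$ are $2.64$, $2.37$ and $1.81$. Thus $k=4$ already improves on
the spherical value $2/\log2\approx2.89$. The noise level $\gamma_0$ given by our proof becomes
extremely small as $k$ grows. Theorem~\ref{thm:acute} identifies the limit of matrix design, and we
do not propose it as a practical scheme.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf1}

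We use three lemmas. The first finds a large set of columns on which the Gram matrix is nearly
constant. The second says that a weak input carries little information through the noise. Both are
proved in the Supplementary Materials.

\begin{lemma}\label{lem:select}
Let $\delta>0$ be sufficiently small and $\norm\A_F^2\le(1+\delta)MN$. There is a set $T$ of at least
$e^{-2/\delta}N$ indices with the following properties. The values $\norm{\bm a_j}^2/M$, $j\in T$,
lie in a subinterval of $[0,1+2\delta]$ of length at most $\delta$. If $J,J'$ are independent and
uniform on $T$, and $\bar{\bm a}=\E\bm a_J$, then
\[
  \E\big|\ip{\bm a_J}{\bm a_{J'}}-\norm{\bar{\bm a}}^2\big|\le3M\sqrt\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:weak}
Under Assumption~\ref{ass}.B, if $\bm v\in\R^M$ is independent of $\bm\xi$ and
$\E\norm{\bm v}^2=o(M)$, then $h(\bm v+\bm\xi)-h(\bm\xi)=o(M)$.
\end{lemma}

The third lemma replaces the comparison of volumes.

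\begin{lemma}\label{lem:self}
Let $\bm b_1,\bm b_2,\dots$ be i.i.d.\ bounded vectors in $\R^M$, and let
$\bm\xi^{(0)},\bm\xi^{(1)},\dots$ be copies of $\bm\xi$, all independent. For $\kappa\in[0,1)$ and
$c>0$, put
\begin{equation}\label{eq:z}
  \bm z=\sum_{m\ge1}\kappa^m\bm b_{m+1}+c\sum_{m\ge0}\kappa^m\bm\xi^{(m)} .
\end{equation}
If $\kappa>0$, then $I(\bm b_1;\bm b_1+\bm z)\le M\log(1/\kappa)$. If the noise is Gaussian and
$\E\norm{\bm b_1-\E\bm b_1}^2\le Mp$ with $p>0$, then
\[
  I(\bm b_1;\bm b_1+\bm z)\le\frac M{\ell(x)},\qquad\text{where }\
  x=\frac{\kappa^2+c^2\Gamma/p}{1-\kappa^2}.
\]
\end{lemma}

\begin{proof}
The vectors $\bm z$ and $\bm b_1+\bm z$ have bounded densities and finite variance. Their entropies
are therefore finite, and $I(\bm b_1;\bm b_1+\bm z)=h(\bm b_1+\bm z)-h(\bm z)$. With a further
independent copy $\bm\xi'$ of the noise,
\begin{equation}\label{eq:fixed}
  \bm z\overset{\mathrm{law}}{=}\kappa(\bm b_1+\bm z)+c\,\bm\xi' .
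\end{equation}
Adding an independent vector cannot lower the entropy, so
$h(\bm z)\ge h(\bm b_1+\bm z)+M\log\kappa$. This is the first bound.

For the second, write $\mathcal N(\bm w)=e^{2h(\bm w)/M}/(2\pi e)$. The entropy power $\mathcal N$ is
superadditive over independent summands and is at most the variance per coordinate
\citep[Ch.~17]{CT06}. Hence \eqref{eq:fixed} and \eqref{eq:z} give
\[
  \mathcal N(\bm z)\ge\kappa^2\mathcal N(\bm b_1+\bm z)+c^2\Gamma,\qquad
  \mathcal N(\bm b_1+\bm z)\le\frac{p+c^2\Gamma}{1-\kappa^2}.
\]
It follows that
\[
  \frac{\mathcal N(\bm z)}{\mathcal N(\bm b_1+\bm z)}
  \ge\kappa^2+\frac{(1-\kappa^2)c^2\Gamma}{p+c^2\Gamma}
  =\frac{\kappa^2p+c^2\Gamma}{p+c^2\Gamma}=\frac x{x+1}.
\]
Taking logarithms completes the proof.
\end{proof}

We turn to the theorem. Pass to a subsequence along which $P_e\le\epsilon$, where
$0<\epsilon=\epsilon_N\to0$. Choose $\delta=\delta_N\to0$ so slowly that $\delta\log N\to\infty$ and
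$\sqrt\epsilon\,e^{2d/\delta}\to0$.

\paragraph{Step 1: restriction to a homogeneous set of columns.}
By Markov's inequality, $\norm\A_F^2\le(1+\delta)MN$ holds with probability at least
$\delta/(1+\delta)$. The error probability conditional on $\A$ exceeds $\sqrt\epsilon$ with
probability at most $\sqrt\epsilon$, which is eventually smaller than $\delta/(1+\delta)$. We may
therefore fix a deterministic $\A$ with $\norm\A_F^2\le(1+\delta)MN$ and error probability at most
$\sqrt\epsilon$. Take $T$ from Lemma~\ref{lem:select}. Then
\begin{equation}\label{eq:rate}
  \log|T|=M/\alpha+o(M).
\end{equation}

From now on $J_1,J_2,\dots$ are i.i.d.\ uniform on $T$, and we set $\bm b_i=\bm a_{J_i}$,
$\A_S=(\bm b_1,\dots,\bm b_d)$ and $\bm y=\sum_{i\le d}x_i\bm b_i+\bm\xi$. The matrix $\A$ and the
tuning rule are unchanged. Let $\mathcal E$ be the event that $J_1,\dots,J_d$ are distinct and form
the support of $\hat{\bm x}$. A tuple of distinct indices in $T$ now has probability $|T|^{-d}$, and
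it had probability at least $N^{-d}$ before. Thus
\[
  \Pr[\mathcal E^c]\le d^2/|T|+(N/|T|)^d\sqrt\epsilon\to0 .
\]
Along a further subsequence, $\norm{\bar{\bm a}}^2/M\to Q$ and
$\E\norm{\bm b_1-\bar{\bm a}}^2/M\to P$. By Lemma~\ref{lem:select},
\begin{equation}\label{eq:gram}
  \G\to\G_0:=P\,\mathbf I+Q\,\bm1\bm1^\ten\quad\text{in probability}.
\end{equation}

\paragraph{Step 2: estimating a column nearly identifies it.}
We claim that for any random vector $U$ defined jointly with $J_1$,
\begin{equation}\label{eq:ident}
  \E\norm{\bm b_1-\E[\bm b_1|U]}^2=o(M)\quad\Longrightarrow\quad H(J_1|U)=o(M).
\end{equation}
Both sides depend only on the law of $(J_1,U)$, so we may take $\bm\xi$ independent of this pair. Put
$\bm y_1=x_1\bm b_1+\bm\xi$. From $\bm y_1$ and $J_2,\dots,J_d$ one can compute $\bm y$, and on
$\mathcal E$ one then recovers $J_1$. The indices $J_2,\dots,J_d$ are independent of
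$(J_1,\bm y_1)$, so Fano's inequality gives
\[
  H(J_1|\bm y_1)\le\log2+\Pr[\mathcal E^c]\log|T|=o(M).
\]
With $\bm v=x_1(\bm b_1-\E[\bm b_1|U])$,
\[
  H(J_1|U)\le H(J_1|\bm y_1)+I(J_1;\bm y_1|U)
  =o(M)+h(\bm v+\bm\xi\,|\,U)-h(\bm\xi).
\]
Dropping the conditioning and applying Lemma~\ref{lem:weak} proves \eqref{eq:ident}.

If $P$ were zero, \eqref{eq:ident} with constant $U$ would contradict \eqref{eq:rate}. Hence $P>0$
and $\G_0$ is invertible.

\paragraph{Step 3: a consequence of the KKT conditions.}
For an integrable random vector $\bm w$ independent of $J_1$, define
\[
  \Delta(\bm w):=\E\max_{j\in T}\ip{\bm a_j-\bm b_1}{\bm b_1+\bm w}\ \ge0 .
\]
We show that
\begin{equation}\label{eq:gap}
  \Delta(\bm b_2+\dots+\bm b_d+\bm\xi/\xm)=o(M).
\end{equation}

Work on $\mathcal E$ with $\G$ invertible, which holds w.p.a.1. Let $\theta_i=x_i-\hat x_{J_i}$ and
$s_i=\mathrm{sgn}(\hat x_{J_i})$. By \eqref{eq:kkt},
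\begin{equation}\label{eq:theta}
  \bm r=\A_S\bm\theta+\bm\xi,\qquad
  \bm\theta=\G^{-1}\big(\lambda\bm s-\A_S^\ten\bm\xi/M\big).
\end{equation}
Comparing the objective at $\hat{\bm x}$ and at $\bm0$ gives $\norm{\bm r}\le\norm{\bm y}$. Hence
$\lambda\le\norm{\bm b_1}\norm{\bm y}/M=O_p(1)$. Also $\A_S^\ten\bm\xi/M\to\bm0$ in $L^2$, so
\eqref{eq:gram} yields
\[
  \theta_i=\frac\lambda P\Big(s_i-\frac Q{P+dQ}\sum_{i'\le d}s_{i'}\Big)+o_p(1).
\]
The bracket has the sign of $s_i$. If $s_i=-1$ we would have $\theta_i\le o_p(1)$, and also
$\theta_i>x_i$ by definition. Thus $\bm s=\bm1$ w.p.a.1, and $\theta_i=\lambda/(P+dQ)+o_p(1)$. Since
now $\theta_i<x_i$ for all $i$,
\begin{equation}\label{eq:lam}
  \lambda\le\lambda_0+o_p(1),\qquad\lambda_0:=(P+dQ)\,\xm .
\end{equation}

When $s_1=1$, the residual $\bm r$ lies in the cone $K_{J_1}$ of \eqref{eq:cone}. The noise is
symmetric, so the same conclusions hold w.p.a.1 when $\bm\xi$ is replaced by $-\bm\xi$. Let
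$\lambda'$ and $\bm r'$ be the parameter and the residual in that case. The noise cancels when the
two versions of \eqref{eq:theta} are added:
\[
  \bm r+\bm r'=(\lambda+\lambda')\bm u,\qquad\bm u:=\A_S\G^{-1}\bm1 .
\]
Therefore $\bm u\in K_{J_1}$, and so $\bm r+(\lambda_0-\lambda)_+\bm u\in K_{J_1}$, w.p.a.1. By
\eqref{eq:gram} and \eqref{eq:lam}, this vector differs from
$\xm(\bm b_1+\dots+\bm b_d)+\bm\xi$ by a vector of norm $o_p(\sqrt M)$. All columns in $T$ have norm
$O(\sqrt M)$, so
\[
  0\le\frac1M\max_{j\in T}\ip{\bm a_j-\bm b_1}{\bm b_1+\dots+\bm b_d+\bm\xi/\xm}=o_p(1).
\]
This variable is at most a constant times $1+\norm{\bm\xi}/\sqrt M$, so it is bounded in $L^2$. Its
mean therefore tends to zero, which is \eqref{eq:gap}.

\paragraph{Step 4: passing to the self-similar vector.}
Fix $\rho\in(1-1/d,1)$, and define $\bm z$ by \eqref{eq:z} with
\[
  \kappa=\frac{\rho(d-1)}{1+\rho(d-1)},\qquad
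  c=\frac\rho{\xm}\times\begin{cases}1-\kappa&\text{for part (i)},\\
  \sqrt{1-\kappa^2}&\text{for part (ii)}.\end{cases}
\]
We claim that
\begin{equation}\label{eq:cx}
  \Delta(\bm z/\rho)\le\Delta(\bm b_2+\dots+\bm b_d+\bm\xi/\xm).
\end{equation}
Since $\Delta(\bm w)$ is the expectation of a convex Lipschitz function of $\bm w$, we can apply
Jensen's inequality to the two independent sums in $\bm z/\rho$ in turn.

The noise sum is a convex combination of copies of $\bm\xi/\xm$ in part (i). In part (ii) it has
exactly the law of $\bm\xi/\xm$.

The column sum vanishes if $d=1$. If $d\ge2$, its weights $\kappa^m/\rho$, $m\ge1$, add up to $d-1$.
They are less than one because $\kappa<1-1/d<\rho$. Tile $[0,d-1)$ by consecutive half-open
intervals of these lengths, and let $\tau$ be an independent uniform point of $[0,1)$. Let
$\mathcal M$ be the set of $m$ whose interval meets $\tau+\mathbb Z$; this is systematic sampling
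\citep{Mad49}. Then $|\mathcal M|=d-1$ and $\Pr[m\in\mathcal M]=\kappa^m/\rho$. The vector
$\sum_{m\in\mathcal M}\bm b_{m+1}$ has the law of $\bm b_2+\dots+\bm b_d$, and its average over
$\tau$ is the column sum of $\bm z/\rho$. This proves \eqref{eq:cx}.

\paragraph{Step 5: conclusion.}
Let $\bm m=\E[\bm b_1|\bm b_1+\bm z]$. It lies in the convex hull of $\{\bm a_j:j\in T\}$, so
\[
  \Delta(\bm z/\rho)\ge\E\ip{\bm m-\bm b_1}{\bm b_1+\bm z/\rho}
  =\Big(\frac1\rho-1\Big)\E\norm{\bm b_1-\bm m}^2 .
\]
For the equality, write $\bm b_1+\bm z/\rho=(\bm b_1+\bm z)/\rho-(1/\rho-1)\bm b_1$, and note that
$\bm b_1-\bm m$ is orthogonal in $L^2$ to both $\bm b_1+\bm z$ and $\bm m$. By \eqref{eq:gap} and
\eqref{eq:cx}, $\E\norm{\bm b_1-\bm m}^2=o(M)$. Now \eqref{eq:ident} and \eqref{eq:rate} give
\[
  I(\bm b_1;\bm b_1+\bm z)=I(J_1;\bm b_1+\bm z)=M/\alpha+o(M).
\]
Apply Lemma~\ref{lem:self}, with $p=1+2\delta$ in the Gaussian case. We obtain
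\[
  \alpha\ge\frac1{\log(1/\kappa)}\ \text{ in part (i)},\qquad
  \alpha\ge\ell\Big(\frac{\kappa^2}{1-\kappa^2}+\rho^2\gamma\Big)\ \text{ in part (ii)}.
\]
As $\rho\to1$ we have $\kappa\to(d-1)/d$ and $\kappa^2/(1-\kappa^2)\to\beta_d$. This proves the
theorem.\qed

\subsection{Proof of Proposition~\ref{prop:sphere}}\label{sec:pf2}

We use the primal-dual witness construction \citep{Wai09}. Fix the support, and define $\bm\theta$
and $\bm r$ by \eqref{eq:theta} with $\bm s=\bm1$. They are independent of the inactive columns, and
$\A_S^\ten\bm r=M\lambda\bm1$. Since $\G\to\mathbf I$ in probability,
$\bm\theta\to\lambda\bm1$. In particular $x_i-\theta_i>0$ for all $i$, w.p.a.1. Suppose also that
\begin{equation}\label{eq:strict}
  |\ip{\bm a_j}{\bm r}|<M\lambda\quad\text{for all }j\notin S .
\end{equation}
Then the vector with entries $x_i-\theta_i$ on $S$ and zeros elsewhere satisfies \eqref{eq:kkt}. All
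minimizers have the same residual, so all vanish outside $S$. As $\A_S$ has full column rank, the
minimizer is unique. It remains to show that \eqref{eq:strict} holds w.p.a.1.

We have $\norm{\bm r}^2/M\to d\lambda^2+\Gamma$. The squared length of the projection of a uniform
unit vector onto a plane has the $\mathrm{Beta}(1,\frac{M-2}2)$ law. Using a plane that contains
$\bm r$,
\[
  \Pr\big[|\ip{\bm a_j}{\bm r}|\ge M\lambda\,\big|\,\bm r\big]
  \le\Big(1-\frac{M\lambda^2}{\norm{\bm r}^2}\Big)_+^{(M-2)/2}
  =\exp\Big(-\frac M{\ell(d-1+\Gamma/\lambda^2)}+o_p(M)\Big).
\]
A union bound over $N=e^{M/\alpha+o(M)}$ columns finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:acute}}

A set is \emph{acute} if $\ip{\bm u-\bm w}{\bm v-\bm w}>0$ for all distinct points
$\bm u,\bm v,\bm w$ in it.

\begin{lemma}[Theorem 1, \citet{GH19}]\label{lem:GH}
For every $n\ge2$ there is an acute set of $2^{n-1}+1$ points in $\R^n$.
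\end{lemma}

\begin{lemma}\label{lem:alphabet}
For $k\ge3$ there is a set $V=-V$ of $q=2^{k-1}+2$ unit vectors in $\R^k$ such that
\[
  F:=\ip{\bm u-\bm w}{\bm u+\bm v}>0
\]
whenever $\bm u,\bm v,\bm w\in V$, $\bm v\ne-\bm u$ and $\bm w\notin\{\bm u,\bm v\}$.
\end{lemma}

\begin{proof}
Take the set of Lemma~\ref{lem:GH} in $\R^{k-1}$ and map it to the unit sphere by
$\bm p\mapsto(\eta\bm p,\sqrt{1-\eta^2\norm{\bm p}^2})$. Differences of image points have the form
$\eta(\bm p-\bm p',0)+O(\eta^2)$. For small $\eta>0$ the image $V_+$ is therefore acute, and any two
of its elements have a positive inner product. Put $V=V_+\cup(-V_+)$.

For unit vectors,
\[
  F=1+\ip{\bm u}{\bm v}-\ip{\bm w}{\bm u}-\ip{\bm w}{\bm v}=\ip{\bm u-\bm w}{\bm v-\bm w}.
\]
This is symmetric in $\bm u,\bm v$ and is unchanged when all three vectors are negated. We may thus
assume $\bm w\in V_+$, and three cases remain. If $\bm u,\bm v\in V_+$, then $F>0$ by acuteness, or
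because $\bm u=\bm v$. If $\bm u,\bm v\in-V_+$, all four terms of $F$ are positive. If
$\bm u\in V_+$ and $\bm v=-\bm v'$ with $\bm v'\in V_+\setminus\{\bm u\}$, then
$F=\ip{\bm w-\bm u}{\bm v'-\bm u}$. This is positive by acuteness, or because $\bm w=\bm v'$.
\end{proof}

Let $L=\lfloor M/k\rfloor$. Each column is drawn independently as
$\sqrt{M/L}\,(\bm w_1,\dots,\bm w_L,0,\dots,0)$, where the blocks $\bm w_l$ are i.i.d.\ uniform on
$V$. The columns have norm $\sqrt M$ and a symmetric law, and $\G\to\mathbf I$ by the law of large
numbers. As in Section~\ref{sec:pf2}, it suffices to verify \eqref{eq:strict}.

For $t>0$ and $\bm u,\bm v\in V$, define
\[
  \zeta_t(\bm u,\bm v)=\frac1q\sum_{\bm w\in V}e^{t\ip{\bm w-\bm u}{\bm u+\bm v}} .
\]
The terms with $\bm w\in\{\bm u,\bm v\}$ equal one. By Lemma~\ref{lem:alphabet}, as $t\to\infty$,
$\zeta_t(\bm u,\bm v)$ tends to $1/q$ if $\bm v=\bm u$, to $1$ if $\bm v=-\bm u$, and to $2/q$
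otherwise. For independent uniform $\bm u,\bm v$ this gives $\E\log\zeta_t\to-kR_k$. Since
$1/\alpha<R_k$, we can fix first $t$ and then $\gamma_0>0$ such that
\begin{equation}\label{eq:choice}
  \frac1\alpha+\frac1k\big(\E\log\zeta_t+2t\sqrt{\gamma_0}\big)<0 .
\end{equation}

Let $\bm b_1,\bm b_2$ be the active columns, with blocks $\bm u_l,\bm v_l\in V$. Write
$\bm r=\lambda(\bm b_1+\bm b_2+\bm e)$. Since $\bm\theta\to\lambda\bm1$, we have
$\norm{\bm e}^2/M\to\Gamma/\lambda^2\le\gamma_0$. Denote the $l$-th block of $\bm e$ by
$\sqrt{M/L}\,\bm e_l$. By the Cauchy--Schwarz inequality,
$\sum_l\norm{\bm e_l}\le L\norm{\bm e}/\sqrt M$.

Because $M\lambda=\ip{\bm b_1}{\bm r}$, an inactive column satisfies
$\ip{\bm a_j}{\bm r}\ge M\lambda$ exactly when
$\sum_l\ip{\bm w_l-\bm u_l}{\bm u_l+\bm v_l+\bm e_l}\ge0$. Symmetry and the Chernoff bound give
\begin{align*}
  \Pr\big[|\ip{\bm a_j}{\bm r}|\ge M\lambda\,\big|\,\A_S,\bm\xi\big]
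  &\le2\prod_{l\le L}\zeta_t(\bm u_l,\bm v_l)\,e^{2t\norm{\bm e_l}}\\
  &\le\exp\Big(\frac Mk\big(\E\log\zeta_t+2t\sqrt{\gamma_0}\big)+o_p(M)\Big),
\end{align*}
where the last step is the law of large numbers. By \eqref{eq:choice} and a union bound,
\eqref{eq:strict} holds w.p.a.1. Finally, $\log q=k\log2+O(1)$ shows that $R_k\to\log2$.\qed

\subsection{Proof of Corollary~\ref{cor}}

The inner bounds in (i) follow from Theorem~\ref{thm:lower}(ii) and from
Proposition~\ref{prop:sphere} with $\lambda\uparrow\xm$. The number $\ell(x)/2$ is the logarithmic
mean of $x$ and $x+1$, so $2\sqrt{x(x+1)}<\ell(x)<2x+1$. This gives the outer upper bound. With the
Cauchy--Schwarz inequality it also gives
\[
  \ell(\beta_d+\gamma)>2\gamma+2\sqrt{\beta_d(\beta_d+1)}
  =2\gamma+\frac{2d(d-1)}{2d-1}\ge2\gamma+d-1 .
\]
For the ratio, let $g(x)=x^2/(2x+1)$. Then $\ell(x)=2\ell(g(x))$, $g(d-1)=\beta_d$ and
$0\le g'\le\frac12$. Since $\ell$ is increasing, $\ell(d-1+\gamma)\le2\ell(\beta_d+\gamma)$.

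In (ii), Theorem~\ref{thm:lower}(i) gives $\aopt\ge1/\log2$. Given $\alpha>1/\log2$, choose $k$ with
$1/R_k<\alpha$ and apply Theorem~\ref{thm:acute} with $\lambda=\xm/2$. This gives $\aopt\le\alpha$
whenever $4\gamma\le\gamma_0$.\qed

\section{Conclusion}

For a fixed number $d\ge2$ of positive amplitudes on a random support, and noise as in
Assumption~\ref{ass}, Lasso needs more than $(d-1)\log N$ observations to recover the support with
vanishing error. This holds for every sensing matrix within the energy constraint and however weak
the noise is. The order of the Gaussian threshold is thus a property of the estimator, while its
constant depends on the ensemble. For $d=2$ the best sample complexity in the weak noise limit is
$\log_2N$.

For $d\ge3$ a factor of two remains, and a better choice of $\bm z$ in Step~4 is unlikely to close
it. Let a scalar $b$ be zero with probability $1-1/d$, and exponential with mean $d$ otherwise. Any
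conditional expectation $z$ of a sum of $d-1$ copies of $b$ is nonnegative with mean $d-1$. For every
such $z$ independent of $b$, one has $I(b;b+z)\ge\log\frac d{d-1}$ \citep{AV96}. An improved lower
bound would therefore have to use more about the cones \eqref{eq:cone} than their convexity. In the
other direction, we do not know whether any matrix improves on spherical columns when $d\ge3$.

\appendix
\section*{Supplementary Materials}
\section{Proof of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:select}}

By Markov's inequality, at least $N\delta/(1+2\delta)$ columns satisfy
$\norm{\bm a_j}^2/M\le1+2\delta$. Divide $[0,1+2\delta]$ into at most $1/\delta+3$ intervals of length
at most $\delta$. For small $\delta$, one of them contains $\norm{\bm a_j}^2/M$ for a set $T_0$ of at
least $\delta^2N/2$ indices.

We use an energy increment argument. Write $\bar{\bm a}_T$ for the mean of the columns in $T$, and
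choose a nonempty $T\subseteq T_0$ that maximizes
\[
  \norm{\bar{\bm a}_T}^2/M+\delta\log|T| .
\]
Comparison with $T_0$ gives $\delta\log(|T_0|/|T|)\le1+2\delta$. Hence
$|T|\ge\frac12\delta^2e^{-2-1/\delta}N\ge e^{-2/\delta}N$ for small $\delta$.

Put $\bar{\bm a}=\bar{\bm a}_T$. Split $T$ into nonempty parts $T_1,T_2$ of relative sizes $p_1,p_2$.
Maximality gives $\norm{\bar{\bm a}_{T_i}}^2-\norm{\bar{\bm a}}^2\le M\delta\log(1/p_i)$. Averaging
with weights $p_i$,
\[
  \sum_{i=1,2}p_i\norm{\bar{\bm a}_{T_i}-\bar{\bm a}}^2
  =\sum_{i=1,2}p_i\norm{\bar{\bm a}_{T_i}}^2-\norm{\bar{\bm a}}^2\le M\delta\log2 .
\]
Given a vector $\bm w$, split $T$ according to whether $\ip{\bm w}{\bm a_j-\bar{\bm a}}\ge0$. Then
\begin{equation}\label{eq:flat}
  \E|\ip{\bm w}{\bm a_J-\bar{\bm a}}|
  =\sum_{i=1,2}p_i\,|\ip{\bm w}{\bar{\bm a}_{T_i}-\bar{\bm a}}|\le\norm{\bm w}\sqrt{M\delta}.
\end{equation}
If one part is empty, the variable has mean zero and constant sign, so the left side vanishes and
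the bound still holds. Finally,
\[
  \ip{\bm a_J}{\bm a_{J'}}-\norm{\bar{\bm a}}^2
  =\ip{\bm a_{J'}}{\bm a_J-\bar{\bm a}}+\ip{\bar{\bm a}}{\bm a_{J'}-\bar{\bm a}} .
\]
Apply \eqref{eq:flat} to each term, conditionally on $J'$ for the first. The resulting bound is
$2M\sqrt{\delta(1+2\delta)}\le3M\sqrt\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:weak}}

The entropy $h(\xi_1)$ is finite, since the density is bounded and the variance is finite. Let $\bar v$
be a coordinate of $\bm v$ chosen uniformly and independently, and put $W=\bar v+\xi_1$.
Subadditivity and concavity of entropy give
\[
  0\le h(\bm v+\bm\xi)-h(\bm\xi)\le M\big(h(W)-h(\xi_1)\big).
\]
Since $\E\bar v^2\to0$, the variable $W$ converges to $\xi_1$ in law and $\E W^2\to\Gamma$. Write
\[
  h(W)=\tfrac12\log(2\pi)+\tfrac12\E W^2-D(W),
\]
where $D(W)$ is the relative entropy of the law of $W$ with respect to the standard Gaussian law.
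Relative entropy is lower semicontinuous under weak convergence. Hence
$\limsup h(W)\le h(\xi_1)$, which proves the lemma.\qed

\end{document}
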